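# Missing Information per Decoding Error in Large Population Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information about a discrete stimulus is missing from the response of $N$ independent noisy neurons for each error made by the optimal decoder. For randomly tuned neurons that code $M=e^{NR}$ stimuli, the answer is a finite number that depends on the neurons only through one order parameter, $\alpha$. Below a critical load $R_c$, the ratio of the ensemble averages is $\pi$ nats per error. Between $R_c$ and capacity, where $\alpha$ rises from $1/2$ to $1$, the ratio is $\Gamma(1-\alpha)^{1/\alpha}$ in all but a vanishing fraction of individual populations. This follows from a limit theorem for the whole posterior on ambiguous trials, whose law is a Poisson–Dirichlet measure of infinite mass. For Gaussian noise we prove that $\pi$ is also an asymptotic lower bound for arbitrary tuning curves, priors and numbers of stimuli, provided that every stimulus is decoded reliably.

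---

The quality of a population code is usually reported in one of two ways. One is the Mutual Information (MI), $I$, between stimulus and response, or its shortfall $\Delta=H_\theta-I$ from the stimulus entropy. The other is the probability of confusion, $P_C$, of the Maximum-Likelihood (ML) decoder. The first depends on the entire posterior distribution of the stimulus, and the second only on its largest value. Their ratio, the missing information per error, therefore describes how a code fails. It is small when an error is a close contest between two stimuli, and large when many stimuli compete.

For a fixed number of stimuli, Kang and Sompolinsky [1] found that both $\ln\Delta$ and $\ln P_C$ have the form $-D_C-\frac12\ln N+\text{const}$, where $D_C$ is the Chernoff Distance of the closest pair (for the common exponent see also [2]). They left the two constants, whose difference fixes $\Delta/P_C$, unevaluated. The exponential saturation has since been observed in neural recordings [3]. For a fixed constellation in weak scalar Gaussian noise, $\Delta/P_C$ is known to approach $\pi$ [4]. Much less is known when the number of stimuli grows exponentially with $N$. The general bounds, $\Delta\ge2\ln2\,P_C$ [5] and Fano's inequality, then differ by a factor of order $N$. For random codes, Gallager's exponent [6] has been refined to exact asymptotics of the ensemble average of $P_C$ [6–8], and the exponent of an individual code is known to concentrate [9]. The analogy between the posterior and the Random Energy Model has been used to calculate exponents [10]. To our knowledge, neither the prefactor of $\Delta$ above the critical rate nor the shape of the posterior on error trials has been determined.

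In this paper we obtain both for randomly tuned populations. The limiting posterior is given in Eq. (13). It implies that above the critical load

$$\frac{\Delta}{P_C}\longrightarrow\Gamma(1-\alpha)^{1/\alpha},\qquad \tfrac12<\alpha<1, \tag{1}$$

where $\alpha$ is a many-stimulus counterpart of the order parameter of [1]. We then show that this value joins the constant $\pi$ of the low-load phase. Finally, we prove a sharp inequality, Eq. (20), by which no reliable population with Gaussian noise can do asymptotically better than $\pi$.

Let the stimuli $\theta=1,\dots,M$ be equally likely, and let all logarithms be natural. Neuron $i$ has tuning values $f_i(\theta)$, and

$$P(\mathbf r|\theta)=\prod_{i=1}^N w\big(r_i|f_i(\theta)\big), \tag{2}$$

where $w$ is a strictly positive density. For discrete responses, integrals over $r$ are sums. The $NM$ tuning values are drawn independently from a distribution $\mu$ and then frozen. We write $\bar w(r)=\int w(r|f)\mu(df)$ and make two assumptions.

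(i) For all $f,f'$ we have $|\ln[w(r|f)/w(r|f')]|\le\ell(r)$, where $\int\ell^2\bar w\,dr<\infty$.

(ii) For independent $f,f'\sim\mu$ and $r\sim\bar w$, this log-ratio is not almost surely confined to a lattice $h\mathbb Z$.

Both hold for binary neurons with firing probabilities uniform on a closed subinterval of $(0,1)$, and for Poisson neurons with rates uniform on a compact positive interval. These are the examples of [1] without the preferred stimulus. Both also hold for Gaussian neurons with bounded, nonconstant means.

Let $p_1\ge p_2\ge\cdots$ be the ranked posterior probabilities, padded with zeros. We write $\langle F\rangle$ for the average of $F(p)$ over trials in one given population. Thus

$$\Delta=\Big\langle-\sum_kp_k\ln p_k\Big\rangle,\qquad P_C=\langle1-p_1\rangle. \tag{3}$$

Following Gallager [6], for $\frac12\le\alpha\le1$ we set $\rho=(1-\alpha)/\alpha$ and

$$g(r)=\int w(r|f)^\alpha\mu(df),\quad K=\int g^{1/\alpha}dr,\quad q=\frac{g^{1/\alpha}}K,\quad u(f,r)=\ln\frac{w(r|f)^\alpha}{g(r)}. \tag{4}$$

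Then $w=Kq\,e^{u/\alpha}$ and $|u|\le\ell$, and Jensen's inequality gives $q\le\bar w/K$. Let $Q$ be the joint law in which $r\sim q$ and, given $r$, the tuning value has the law $Q_r(df)=e^{u(f,r)}\mu(df)$. With $m(r)=E_{Q_r}u$, define

$$R(\alpha)=E_q\,m,\qquad\sigma^2=E_q\operatorname{Var}_{Q_r}u,\qquad\tau^2=\operatorname{Var}_q m. \tag{5}$$

By (ii), $\sigma>0$. Differentiation under the integral, which (i) justifies, gives $R'(\alpha)=\sigma^2/\alpha+\tau^2/\alpha^2$. Hence $R(\alpha)$ increases from the critical load $R_c=R(\frac12)>0$ to $R(1)=I_1$. This is the MI between $f$ and $r$ in a single neuron, and is the capacity of the ensemble.

We begin with loads above $R_c$. Fix $\alpha\in(\frac12,1)$, and put $R=R(\alpha)$ and $M=\lceil e^{NR}\rceil$. Call $F$ *admissible* if, for some $\beta\in(\alpha,1)$, it is continuous in the metric $\sum_k|p_k-p'_k|^\beta$ on ranked probability vectors with $\sum_kp_k^\beta<\infty$, and

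$$|F(p)|\le C\sum_{k\ge2}p_k^\beta. \tag{6}$$

Here and below, $C$ denotes constants independent of $N$. Both functions in Eq. (3) are admissible. For the entropy, note that $-x\ln x$ is $\beta$-Hölder on $[0,1]$ and that $-p_1\ln p_1\le1-p_1$.

Define

$$U_\theta=\sum_iu\big(f_i(\theta),r_i\big),\qquad a=\ln\frac M{\sqrt N},\qquad y_\theta=e^{(U_\theta-a)/\alpha}.$$

Then $P(\mathbf r|\theta)=K^Ne^{a/\alpha}y_\theta\prod_iq(r_i)$. Let $y$ be the ranked sequence of the $y_\theta$, and $|y|$ its sum. The posterior is $y/|y|$, so in every population we have the identity

$$\langle F\rangle=K^NM^\rho N^{-(1+\rho)/2}\,E_{\mathbf r}\Phi(y),\qquad\Phi(y)=|y|\,F(y/|y|). \tag{7}$$

In $E_{\mathbf r}$ the $r_i$ are independent with density $q$, and are independent of the tuning. Under this law ambiguous responses are typical. We first average $\Phi$ over the tuning as well, denoting the full average by $E$, and afterwards remove the average over the tuning.

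Given $\mathbf r$, the $y_\theta$ are independent and identically distributed. As in [7,8], we find their distribution by a conditional local limit theorem. Let $\Lambda_{\mathbf r}$ be $\sqrt N$ times the law of $\sum_iu(f_i,r_i)-a$, where the $f_i\sim Q_{r_i}$ are independent. Changing measure from $\mu$ to $Q_{r_i}$ gives

$$G_{\mathbf r}(t)\equiv M\Pr(y_\theta>t\,|\,\mathbf r)=\int_{v>\alpha\ln t}e^{-v}\Lambda_{\mathbf r}(dv). \tag{8}$$

We control $\Lambda_{\mathbf r}$ by Stone's Fourier method [11]. Put $\hat Q_r(\omega)=E_{Q_r}e^{i\omega u}$. The function $\chi(\omega)=E_q|\hat Q_r(\omega)|^2$ is the characteristic function of $u(f,r)-u(f',r)$, where $f,f'$ are independent draws from $Q_r$. This variable has variance $2\sigma^2$, and by (ii), $\chi(\omega)<1$ for $\omega\ne0$. So for every $L$ there is a $\gamma>0$ such that $\chi(\omega)\le e^{-2\gamma\omega^2}$ for $|\omega|\le L$. For an integrable function $\psi(v)=\int_{-L}^L\hat\psi(\omega)e^{i\omega v}d\omega$ with $\hat\psi$ continuous,

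$$\int\psi\,d\Lambda_{\mathbf r}=\int_{|\omega|\le L\sqrt N}\hat\psi\Big(\frac\omega{\sqrt N}\Big)\,e^{-i\omega a/\sqrt N}\prod_j\hat Q_{r_j}\Big(\frac\omega{\sqrt N}\Big)\,d\omega. \tag{9}$$

The root mean square of the product over $j$ is $\chi(\omega/\sqrt N)^{N/2}\le e^{-\gamma\omega^2}$. This has two consequences.

First, take for $\psi$ the translates of a multiple of the Fejér kernel that exceeds $1$ on $[0,1]$. Translation does not change $|\hat\psi|$. By Minkowski's inequality, $B_{\mathbf r}=\sup_v\Lambda_{\mathbf r}([v,v+1])$ therefore satisfies $EB_{\mathbf r}^2\le C$.

Second, put

$$\zeta_N=\frac{\sum_jm(r_j)-a}{\sqrt N},\qquad c_N=\frac{e^{-\zeta_N^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}.$$

By the strong law of large numbers, for almost every sequence $r_1,r_2,\dots$ the variables $u(f_j,r_j)$ satisfy Lindeberg's condition, and their average variance tends to $\sigma^2$. For fixed $\omega$, the factor multiplying $\hat\psi$ in Eq. (9) thus differs from $e^{i\omega\zeta_N-\sigma^2\omega^2/2}$ by $o(1)$. Dominated convergence gives $\int\psi\,d\Lambda_{\mathbf r}-c_N\int\psi\,dv\to0$ in mean square.

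To extend this to other test functions, use the norm $\|\psi\|=\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|\psi|$, for which $|\int\psi\,d\Lambda_{\mathbf r}|\le B_{\mathbf r}\|\psi\|$. A continuous function of finite norm is the limit of its Fejér means in this norm, so the convergence holds for it too. The truncated exponential in Eq. (8) lies between two such functions whose integrals are arbitrarily close. Consequently, for every $t>0$,

$$G_{\mathbf r}(t)-c_Nt^{-\alpha}\to0\ \text{ in probability},\qquad G_{\mathbf r}(t)\le2B_{\mathbf r}t^{-\alpha}. \tag{10}$$

Since $a-NR=o(\sqrt N)$, the law of $\zeta_N$ tends to a centered Gaussian of variance $\tau^2$. Thus $c_N$ converges in law to a bounded positive variable $c$, and a Gaussian integral gives

$$Ec^{1/\alpha}=(2\pi\sigma^2)^{-(1+\rho)/2}\big[1+(1+\rho)\tau^2/\sigma^2\big]^{-1/2}.$$

We next rank the $y_\theta$, using the representation of order statistics in [12]. Let $\xi_1<\xi_2<\cdots$ be a unit-rate Poisson process independent of $\mathbf r$, and put $z_k=\xi_k^{-1/\alpha}$. The ratios $\xi_k/\xi_{M+1}$, $k\le M$, are distributed as $M$ ordered uniform variables. For the purpose of computing averages we may therefore take

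$$y_k=\inf\{t>0:G_{\mathbf r}(t)\le M\xi_k/\xi_{M+1}\}$$

for $k\le M$, and $y_k=0$ for $k>M$. Since $G_{\mathbf r}$ is monotone and $\xi_{M+1}/M\to1$, Eq. (10) yields

$$y_k-c_N^{1/\alpha}z_k\to0\ \text{ in probability},\qquad y_k\le\big(2B_{\mathbf r}\,\xi_{M+1}/M\big)^{1/\alpha}z_k. \tag{11}$$

Because $\beta>\alpha$, the series $\sum_kz_k^\beta$ converges almost surely. Hence $y$ converges in law to $c^{1/\alpha}z$ in the metric $\sum_k|y_k-y_k'|^\beta$, with $c$ independent of $z$. As $\Phi$ is continuous away from zero and homogeneous of degree one, $\Phi(y)$ converges in law to $c^{1/\alpha}\Phi(z)$.

Convergence of the mean requires uniform integrability, and it is here that $\alpha>\frac12$ is essential. By Eq. (6), $|\Phi(y)|\le C|y|^{1-\beta}\sum_{k\ge2}y_k^\beta$, a bound that increases with every $y_k$. Let $W=\sum_{k\ge2}z_k^\beta$. The ratio $V=\xi_1/\xi_2$ is uniform on $(0,1)$ and independent of $W$, and $|z|^\beta\le z_1^\beta+W\le2V^{-\beta/\alpha}W$. With Eq. (11) this gives

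$$|\Phi(y)|\le C\,(\xi_{M+1}/M)^{1/\alpha}\;B_{\mathbf r}^{1/\alpha}\;V^{-(1-\beta)/\alpha}\;W^{1/\beta}. \tag{12}$$

Choose $1<s<2\alpha$. The last three factors are independent, and each has a bounded moment of order $s$. For $B_{\mathbf r}$ this holds because $s/\alpha<2$, and for $V$ because $1-\beta<\frac12$. For $W$ it follows from Minkowski's inequality, since $Ez_k^s=\Gamma(k-s/\alpha)/\Gamma(k)$ is finite for $k\ge2$ and is $O(k^{-s/\alpha})$. All moments of $\xi_{M+1}/M$ are bounded. By Hölder's inequality $\Phi(y)$ is uniformly integrable, and so $E\Phi(y)\to Ec^{1/\alpha}\,E\Phi(z)$.

It remains to show that a single population behaves like the average. Define $\Phi_\epsilon$ by setting all entries $y_k\le\epsilon$ to zero, applying $\Phi$ (with $\Phi(0)=0$), and clipping the result to $[-1/\epsilon,1/\epsilon]$. Almost surely no entry of $c^{1/\alpha}z$ equals $\epsilon$, so $\Phi_\epsilon$ is continuous at the limit. It also obeys the same monotone bound as $\Phi$. Therefore

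$$\lim_{\epsilon\to0}\lim_{N\to\infty}E|\Phi(y)-\Phi_\epsilon(y)|=0,$$

and it suffices to prove that the variance of $Y=E_{\mathbf r}\Phi_\epsilon(y)$ over the tuning vanishes for fixed $\epsilon$.

Now $Y$ is a function of the $M$ independent vectors $\mathbf f(\theta)=(f_i(\theta))_{i\le N}$. Let $b(\mathbf f)$ be the probability over $\mathbf r$ that the vector $\mathbf f$ gives $y_\theta>\epsilon$. Replacing one vector $\mathbf f$ by an independent copy $\mathbf f'$ changes $Y$ by at most $2[b(\mathbf f)+b(\mathbf f')]/\epsilon$. The Efron–Stein inequality [13] bounds the variance by half the sum of the $M$ mean squared changes, so

$$\operatorname{Var}Y\le8\epsilon^{-2}M\,Eb^2.$$

The quantity $Eb^2$ is the probability that one vector gives $y_\theta>\epsilon$ for two independent responses $\mathbf r$ and $\mathbf r'$. Changing measure with respect to the first response, as in Eq. (8), we find

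$$M\,Eb^2\le\epsilon^{-\alpha}\sqrt N\,\Pr\Big(\sum_iu(f_i,r_i')>a+\alpha\ln\epsilon\Big).$$

Here the $r_i'\sim q$ and the $f_i\sim\mu'$ are all independent, and $\mu'(df)=E_q[e^{u(f,r)}]\,\mu(df)$ is the marginal of $Q$. By Jensen's inequality and the chain rule, the mean of each summand is at most $D_{KL}(\mu'\|\mu)=R-I_Q$, where $I_Q$ is the MI of $f$ and $r$ under $Q$.

If $I_Q$ were zero, $u$ would not depend on $r$. Then $w(r|f)/w(r|f')$ would be constant in $r$, and hence equal to $1$, contrary to (ii). So the mean is smaller than $R$, and Chebyshev's inequality makes the probability $O(1/N)$. Thus $\operatorname{Var}Y=O(N^{-1/2})$, which completes the proof of our main result.

*Under assumptions (i) and (ii), for $\frac12<\alpha<1$, $M=\lceil e^{NR(\alpha)}\rceil$ and every admissible $F$,*

$$\frac{\langle F\rangle}{\Omega_N}\longrightarrow\nu(F)\equiv E\big[\,|z|\,F(z/|z|)\,\big] \tag{13}$$

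*in mean, and hence in probability, over the tuning values. The normalization is*

$$\Omega_N=\frac{K^NM^\rho}{(2\pi\sigma^2N)^{(1+\rho)/2}\sqrt{1+(1+\rho)\tau^2/\sigma^2}}. \tag{14}$$

The measure $\nu$ depends only on $\alpha$. The law of $z/|z|$ is the Poisson–Dirichlet law of the frozen Random Energy Model [14]. Here it is weighted by $|z|$, because a response occurs in proportion to its total likelihood. Since $E|z|=\infty$, the measure has infinite mass, which accumulates at the certain posterior $(1,0,0,\dots)$. Up to a constant, $\nu$ is the extended Poisson–Dirichlet measure with parameters $(\alpha,-1)$ [15]. It is known in probability theory as the dislocation measure of the stable tree of index $1+\rho$ [16].

We now evaluate $\nu$. A decoder that lists the $k$ most likely stimuli misses the true one with probability $P_C^{(k)}=\langle\sum_{j>k}p_j\rangle$. This function is admissible, and the sum of its terms telescopes:

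$$\nu\Big(\sum_{j>k}p_j\Big)=\sum_{j>k}\frac{\Gamma(j-1-\rho)}{\Gamma(j)}=\frac{\Gamma(k-\rho)}{\rho\,\Gamma(k)}. \tag{15}$$

For $k=1$ we obtain $P_C\simeq\Omega_N\Gamma(1-\rho)/\rho$, where $\simeq$ means that the ratio tends to $1$ in probability. This agrees with Honda's formula for the ensemble average [8], and shows that it also holds for individual populations.

For the entropy, note that the $z_k$ form a Poisson process of intensity $\alpha x^{-1-\alpha}dx$. For $h\ge0$, the Palm formula followed by the substitution $x=|z|/t$ gives

$$\nu\Big(\sum_kp_kh(p_k)\Big)=\int_0^\infty\alpha x^{-\alpha}\,Eh\Big(\frac x{x+|z|}\Big)dx=\alpha\,E|z|^{1-\alpha}\int_0^\infty t^{\alpha-2}\,h\Big(\frac1{1+t}\Big)dt. \tag{16}$$

For $h(p)=1-p$ the last integral is $\Gamma(\alpha)\Gamma(1-\alpha)$. For $h(p)=-\ln p$, integration by parts gives the same value divided by $1-\alpha$. To find the moment of $|z|$, we insert $Ee^{-s|z|}=\exp[-\Gamma(1-\alpha)s^\alpha]$ into the identity

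$$x^{1-\alpha}=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty(1-e^{-sx})s^{\alpha-2}ds.$$

The result is $E|z|^{1-\alpha}=\Gamma(1-\alpha)^\rho\,\Gamma(1-\rho)/\Gamma(\alpha)$. Hence

$$\Delta\simeq\Omega_N\,\frac{\Gamma(1-\rho)}{\rho}\,\Gamma(1-\alpha)^{1/\alpha}, \tag{17}$$

*and Eq. (1) holds in probability.* The function $\ln\Gamma(1-\alpha)$ is strictly convex and vanishes at $\alpha=0$, so the ratio in Eq. (1) increases with the load. It starts from $\Gamma(\frac12)^2=\pi$ at $R_c$ and diverges as $1/(1-\alpha)$ at capacity.

The same calculation gives two further universal ratios. Let $P_S=\langle1-\sum_kp_k^2\rangle$ be the error probability of a decoder that samples its answer from the posterior. Then

$$\frac\Delta{P_S}\to\frac1{1-\alpha},\qquad\frac{P_C^{(k)}}{P_C}\to\frac{\Gamma(k-\rho)}{\Gamma(k)\Gamma(1-\rho)}. \tag{18}$$

The second ratio decays as $k^{-\rho}$. On error trials, the rank of the true stimulus therefore has a proper limiting distribution with an infinite mean.

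As an example, consider the binary or Poisson neurons above in the limit of a narrow interval of tuning values. Expanding Eq. (5) to second order in the width gives $R(\alpha)/I_1\to\alpha^2$, as in Gallager's very noisy channel. The critical load is then $I_1/4$, and $\alpha=\sqrt{R/I_1}$. At $R/I_1=4/9$, $9/16$ and $0.81$, the missing information is $4.38$, $5.57$ and $12.2$ nats per error, respectively.

Below the critical load a single rival dominates, as in [1]. In this regime we treat only the averages $\overline\Delta$ and $\overline{P_C}$ over the tuning. Let $M\ge2$ with $\limsup N^{-1}\ln M<R_c$, and set $\alpha=\frac12$ in Eqs. (4) and (5). Suppose that stimulus $1$ is presented, and put

$$t_\theta=\frac{P(\mathbf r|\theta)}{P(\mathbf r|1)}=e^{2(U_\theta-U_1)},\qquad T=\sum_{\theta\ge3}t_\theta.$$

Then $\overline\Delta=E\ln(1+t_2+T)$. The symmetry among stimuli, the concavity of $\ln(1+x)$ and the union bound give

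$$E\ln\Big(1+\frac{t_2}{1+T}\Big)\le\frac{\overline\Delta}{M-1}\le E\ln(1+t_2),$$

$$\Pr(t_2>1,\,T<1)\le\frac{\overline{P_C}}{M-1}\le\Pr(t_2\ge1).$$

Let $X=U_1-U_2$, so that $t_2=e^{-2X}$. The actual law has density $K^Ne^X$ with respect to a tilted law. In the tilted law $r_i\sim q$, the values $f_i(1)$ and $f_i(2)$ are drawn independently from $Q_{r_i}$, and the other tuning values are unchanged.

Under the tilted law, $U_1$ has mean $NR_c$ and variance $O(N)$, while $\sum_{\theta\ge3}e^{U_\theta}$ has mean $M-2$. Since $\sqrt T\le e^{-U_1}\sum_{\theta\ge3}e^{U_\theta}$, the inequalities of Chebyshev and Markov give $\Pr(T>\delta)=O(1/N)$ for every $\delta\in(0,1)$. The functions $e^x\ln(1+e^{-2x})$ and $e^x\mathbf 1_{x\le0}$ are bounded. In the tilted averages for the two lower bounds, we may therefore replace $T$ by $\delta$ at a cost $O(1/N)$.

The characteristic function of $X$ is $\chi^N$. The argument following Eq. (9) thus gives $\sqrt{4\pi\sigma^2N}\,E\psi(X)\to\int\psi$ for all the functions involved. The required integrals are

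$$\int_{-\infty}^0e^xdx=1,\qquad\int_{-\infty}^\infty e^x\ln\Big(1+\frac{e^{-2x}}{1+\delta}\Big)dx=\frac\pi{\sqrt{1+\delta}}.$$

Letting $\delta\to0$, we conclude that *below the critical load*

$$\overline{P_C}\simeq\frac{(M-1)K^N}{\sqrt{4\pi\sigma^2N}},\qquad\frac{\overline\Delta}{\overline{P_C}}\to\pi. \tag{19}$$

The first formula is classical [6,8].

Can carefully designed tuning curves bring the ratio below $\pi$? We answer this for Gaussian noise. Let $\mathbf r=\mathbf f(\theta)+\mathbf n$, where the $M\ge2$ vectors $\mathbf f(\theta)$ are distinct but otherwise arbitrary and $\mathbf n$ is standard Gaussian. Any nonsingular, stimulus-independent covariance reduces to this case by a linear map. We allow any positive prior $p(\theta)$, and decode by the largest posterior.

Given that $\theta$ is presented, let $P_C(\theta)$ be the error probability, and let $\Delta(\theta)$ be the mean of $-\ln p(\theta|\mathbf r)$. Their averages over the prior are $P_C$ and $\Delta$. Consider the log-odds of the strongest rival,

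$$S=\max_{\phi\ne\theta}\ \ln\frac{p(\phi)P(\mathbf r|\phi)}{p(\theta)P(\mathbf r|\theta)}.$$

It is a maximum of finitely many nonconstant affine functions of $\mathbf n$, so it is convex and its law has no atoms. Moreover, $P_C(\theta)=\Pr(S>0)>0$ and $\Delta(\theta)\ge E\ln(1+e^S)$.

Let $Z$ be a standard normal variable with distribution function $\mathcal N$. Ehrhard's inequality [17] states that $\mathcal N^{-1}(\Pr(\mathbf n\in A))$ is concave under Minkowski combinations of nonempty convex sets $A$. Applied to the sublevel sets of $S$, it shows that $k(s)=\mathcal N^{-1}(\Pr(S\le s))$ is concave.

Assume that $P_C(\theta)<\frac12$, so that $d=k(0)>0$. The function $k$ is finite near $0$ and tends to $+\infty$. It therefore has a supporting line $k(s)\le d+\lambda s$ with $\lambda>0$. This says that $S$ stochastically dominates $(Z-d)/\lambda$, whence

$$\Delta(\theta)\ge E\ln\big(1+e^{(Z-d)/\lambda}\big)\ge E\ln\big(1+e^{2d(Z-d)}\big).$$

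For the last step, suppose that a fair sign $\eta$ is observed as $x=\eta d+Z$. The middle expression is the mean logarithmic loss of assigning it the probability $1/(1+e^{-\eta x/\lambda})$. By Gibbs' inequality the loss is smallest for the true posterior, which has $1/\lambda=2d$.

The variable $s=2d(Z-d)$ has density proportional to $e^{-s/2-s^2/8d^2}$, and is positive with probability $P_C(\theta)$. Folding the negative values of $s$ onto the positive ones, we obtain *for every Gaussian population and every stimulus with $P_C(\theta)=\mathcal N(-d)<\frac12$,*

$$\Delta(\theta)\ge\kappa(d)\,P_C(\theta),\qquad\kappa(d)=\frac{\int_0^\infty J(s)\,e^{-s/2-s^2/8d^2}\,ds}{\int_0^\infty e^{-s/2-s^2/8d^2}\,ds}, \tag{20}$$

where $J(s)=\ln(1+e^s)+e^s\ln(1+e^{-s})$. Equality holds for two equally likely stimuli.

We have $J'(s)=e^s\ln(1+e^{-s})>0$, and increasing $d$ multiplies the weight in Eq. (20) by an increasing function of $s$. Hence $\kappa$ increases with $d$, from $J(0)=2\ln2$ to $\frac12\int_{-\infty}^\infty e^{-s/2}\ln(1+e^s)\,ds=\pi$. *Therefore $\liminf\Delta/P_C\ge\pi$ along any sequence of Gaussian populations with $\max_\theta P_C(\theta)\to0$, however $M$, $N$, the prior and the tuning vary.* The maximum cannot be replaced by the average. One nearly coincident pair among many well separated stimuli gives a small $P_C$ and a ratio close to $2\ln2$.

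In conclusion, the proportionality between missing information and decoding error found in [1] persists in randomly tuned populations with exponentially many stimuli, but its coefficient undergoes a transition. At low loads an error involves one rival and costs $\pi$ nats, the least possible for reliable coding in Gaussian noise. Above the critical load an error involves a Poisson–Dirichlet family of rivals and costs $\Gamma(1-\alpha)^{1/\alpha}$ nats. Through Eq. (18), the order parameter can be read from the rank of the true stimulus on error trials, without a model of the neurons' noise. We have not treated individual populations at or below $R_c$, and we do not know how far the lower bound $\pi$ extends beyond Gaussian noise.

---

[1] K. Kang and H. Sompolinsky, Phys. Rev. Lett. **86**, 4958 (2001).

[2] F. Kanaya and T. S. Han, IEEE Trans. Inf. Theory **41**, 1988 (1995).

[3] Z. Li, Y. Tian, M. P. Leighton, and C. W. Lynn, arXiv:2610.22206.

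[4] A. Alvarado, F. Brännström, E. Agrell, and T. Koch, IEEE Trans. Inf. Theory **60**, 1061 (2014).

[5] M. E. Hellman and J. Raviv, IEEE Trans. Inf. Theory **16**, 368 (1970); M. Feder and N. Merhav, *ibid.* **40**, 259 (1994).

[6] R. G. Gallager, IEEE Trans. Inf. Theory **11**, 3 (1965); **19**, 244 (1973).

[7] R. L. Dobrushin, Theory Probab. Appl. **7**, 270 (1962).

[8] J. Honda, arXiv:1506.03355; arXiv:1707.04401.

[9] L. V. Truong, G. Cocco, J. Font-Segura, and A. Guillén i Fàbregas, arXiv:2203.07853.

[10] N. Merhav, arXiv:0708.0850.

[11] C. Stone, Ann. Math. Statist. **36**, 546 (1965).

[12] R. LePage, M. Woodroofe, and J. Zinn, Ann. Probab. **9**, 624 (1981).

[13] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981); J. M. Steele, *ibid.* **14**, 753 (1986).

[14] D. Ruelle, Commun. Math. Phys. **108**, 225 (1987).

[15] B. Haas, J. Pitman, and M. Winkel, Ann. Probab. **37**, 1381 (2009).

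[16] G. Miermont, Probab. Theory Relat. Fields **127**, 423 (2003).

[17] A. Ehrhard, Math. Scand. **53**, 281 (1983).
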